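\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\Z{{\mathbb Z}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{High temperature beta ensembles and associated polynomials: a sharp converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Gaussian, Laguerre and Jacobi weights, the limiting empirical distribution of a beta ensemble in the regime $\beta N \to 2c$ is a measure of associated orthogonal polynomials. Raising $c$ by one deletes the first row and column of its Jacobi matrix and alters at most the first two of the remaining coefficients. We determine how far this extends among weights which are positive almost everywhere on an interval, vanish elsewhere, and decay exponentially in an $L^p$ sense. If the property holds for a single $c \ge 0$, the weight is classical. If the first $k \ge 3$ coefficients may be altered, a non-classical weight has the property for at most $k-2$ values of $c$, and explicit examples attain this bound. For the step from $c$ to $c+n$, we find all weights for which at most the first two coefficients are altered. They are classical weights with $n-1$ Fisher--Hartwig singularities, whose positions and integrable exponents are arbitrary and whose jumps are uniquely determined.
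\end{abstract}

\section{Introduction}

The beta ensemble with weight $w$ is the random vector $(\lambda_1, \dots, \lambda_N)$ with density
\begin{equation}\label{ensemble}
	const \cdot \prod_{i<j} |\lambda_j - \lambda_i|^\beta \prod_{l=1}^N w(\lambda_l), \quad (\beta > 0).
\end{equation}
In this paper, a \emph{weight} is a probability density which is positive almost everywhere on an open interval $I$, bounded or not, vanishes outside $I$, and satisfies
\begin{equation}\label{decay}
	\int e^{\varepsilon |x|} w(x)^p dx < \infty \quad \text{for some } \varepsilon > 0, \ p > 1.
\end{equation}
No continuity is assumed, and weights that agree almost everywhere are identified. A weight is \emph{classical} if, up to an affine change of variable and a constant factor, it is one of
\[
	\begin{cases}
		e^{-x^2/2}, & x \in \R, \quad \text{Gaussian},\\
		x^a e^{-x}, & x \in (0,\infty), \quad (a > -1), \quad \text{Laguerre},\\
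		x^a (1-x)^b, & x \in (0,1), \quad (a, b > -1), \quad \text{Jacobi}.
	\end{cases}
\]

In the high temperature regime $\beta N \to 2c \in [0,\infty)$, the empirical distribution $L_N = N^{-1}\sum_i \delta_{\lambda_i}$ converges to the probability measure $\nu_c = \rho_c(x)dx$ determined by
\begin{equation}\label{mean-field}
	\rho_c(x) = \frac{w(x)}{Z_c} \exp\Big(2c \int \log|x-y| \rho_c(y) dy\Big),
\end{equation}
where $Z_c$ is a constant. See \cite{GZ, LW, NT}, and Lemma~\ref{lem:limit} for the present class of weights. For the classical weights, $\nu_c$ is known explicitly. It is a measure of associated Hermite polynomials in the Gaussian case \cite{ABG, DS} and of associated Laguerre polynomials in the Laguerre case \cite{ABMV, TTL}. Trinh and Trinh \cite{TT} showed that the Jacobi case leads to a new model of associated Jacobi polynomials, their Model III. These three measures have since been studied through loop equations \cite{FM} and the Markov--Krein transform \cite{NTT1}. For general weights, there are results on fluctuations \cite{DM} and on the spectral measure of the tridiagonal model \cite{NTT2}. We know of no earlier result which decides for which weights the link with associated polynomials persists, and this is the question treated here.

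To formulate it, let $P_j$ be the monic orthogonal polynomials of $\nu_c$, with recurrence $xP_j = P_{j+1} + a_{j+1}(c)P_j + b_j(c)^2 P_{j-1}$ and $b_j(c) > 0$ for $j \ge 1$. Let
\[
	J_c = \begin{pmatrix} a_1(c) & b_1(c) \\ b_1(c) & a_2(c) & b_2(c) \\ & \ddots & \ddots & \ddots \end{pmatrix}
\]
be the Jacobi matrix. Deleting its first $n$ rows and columns gives the Jacobi matrix $J_c^{(n)}$ of the associated polynomials of order $n$. We list the coefficients of $J_c$ as $(\xi_1, \xi_2, \xi_3, \dots) = (a_1, b_1, a_2, \dots)$. For real $c \ge 0$ and integer $n \ge 1$, we define the \emph{defect}
\[
	d(c,n) = \inf\{k \in \Z_{\ge 0} : \xi_j(c+n) = \xi_{j+2n}(c) \text{ for all } j > k\}.
\]
It is finite exactly when $J_{c+n} - J_c^{(n)}$ has finite rank. Since $\rho_0 = w$, the number $d(0,n)$ compares $\nu_n$ with the associated polynomials of the weight itself.

In Model III, every coefficient $a_j(c), b_j(c)$ other than $a_1(c)$ and $b_1(c)$ is a function of $j + c$ \cite[Theorem 1.1]{TT}. In the Laguerre case only $a_1(c)$ is exceptional, and in the Gaussian case no coefficient is. Thus $d(c,n) \le 2$ for all classical weights. One might hope to reach further weights by allowing more exceptional coefficients. Our main result is a lower bound on the defect which limits any such extension.

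\begin{theorem}\label{thm:main}
Let $w$ be a weight which is not classical, and let $k \ge 2$ be an integer.

\medskip\noindent {\rm (i)} We have $d(c,1) \ge 3$ for every $c \ge 0$, and $d(c,1) = \infty$ for all but finitely many $c$. Moreover,
\[
	\#\{c \ge 0 : d(c,1) \le k\} \le k-2.
\]

\noindent {\rm (ii)} Assume in addition that $w$ is continuous and positive on $I$. Then $d(c,n) \ge 3$ for every pair $(c,n)$, and $d(c,n) = \infty$ for all but finitely many pairs. For each $c \ge 0$,
\[
	\#\{n \ge 1 : d(c,n) \le k\} \le \lfloor (k-1)/2 \rfloor.
\]
\end{theorem}

In particular, suppose that $a_j(c)$ and $b_j(c)$ are functions of $j+c$ for all $c \ge 0$ and all $j \ge j_0(c)$. Then the weight is classical, whatever these functions and the threshold $j_0(c)$ may be.

Exceptional temperatures do occur, in any prescribed finite number, and both counts in Theorem~\ref{thm:main} are optimal.

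\begin{theorem}\label{thm:sharp}
Let $a, b > -1$, $\tau > 1$, $\kappa \ge 4$, and
\begin{equation}\label{exterior}
	w(x) = const \cdot x^a (1-x)^b (\tau - x)^{-a-b-\kappa}, \quad 0 < x < 1.
\end{equation}
Then $d(c,n) = \kappa + 1 - 2(c+n)$ whenever this number is an integer $\ge 3$, and $d(c,n) = \infty$ otherwise. For every $k \ge 3$, equality holds in the count of Theorem~{\rm\ref{thm:main}(i)} when $\kappa = k+1$, and in that of Theorem~{\rm\ref{thm:main}(ii)} when $\kappa = 2c+k+1$.
\end{theorem}

The additional assumption in Theorem~\ref{thm:main}(ii) cannot be dropped. For $n \ge 2$, many singular weights have the same defect as the classical ones, and we can list all of them. Denote by $d_I \in \{0,1,2\}$ the number of finite endpoints of $I$.

\begin{theorem}\label{thm:FH}
Fix $c \ge 0$ and $n \ge 1$.

\medskip\noindent {\rm (i)} A weight $w$ satisfies $d(c,n) \le 2$ if and only if the following two conditions hold. First,
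\begin{equation}\label{FH}
	w(x) = h(x) w_0(x) \prod_{i=1}^{n-1} |x - t_i|^{\alpha_i},
\end{equation}
where $w_0$ is a classical weight on $I = (t_0, t_n)$, $t_0 < t_1 < \dots < t_n$, $\alpha_i > -1$, and $h$ is a positive constant on each $I_j = (t_{j-1}, t_j)$. Second,
\begin{equation}\label{balance}
	(c+n)\nu_{c+n}(I_j) - c\nu_c(I_j) = 1, \quad j = 1, \dots, n.
\end{equation}
In this case $d(c,n) = d_I$.

\medskip\noindent {\rm (ii)} For every choice of $w_0$, $\{t_i\}$ and $\{\alpha_i\}$, there is exactly one $h$ for which \eqref{FH} is a probability density satisfying \eqref{balance}.
\end{theorem}

For $n = 1$, condition \eqref{balance} is automatic. The theorem then also recovers the shift structure in the three classical cases, without a random matrix model.

The proofs use the function $\exp(-c\int \log(z-y) d\nu_c(y))$, familiar from the Markov--Krein correspondence \cite{NTT1}. It is well known that shifts and finite perturbations of a Jacobi matrix act on its Stieltjes transform by M\"obius maps with polynomial coefficients \cite{Pe, Zh}. Our main observation is that \eqref{mean-field} forces the denominator of this map to be the ratio of the above functions at $c+n$ and at $c$. Differentiation then yields a Pearson equation for $w$. The resulting identities are analogous to those of the theory of semi-classical orthogonal polynomials \cite{Ma}.

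Section~\ref{sec:limit} collects properties of $\nu_c$. In Sect.~\ref{sec:shift}, we give a criterion for the defect to be finite. Theorems~\ref{thm:FH} and~\ref{thm:main} are proved in Sect.~\ref{sec:FH}, and Theorem~\ref{thm:sharp} in Sect.~\ref{sec:sharp}.

\section{Beta ensembles with general weights}\label{sec:limit}

Let $\omega(z) = (1+|z|^2)^{1/2}$. The letter $K$ denotes positive constants which may change from line to line. The next lemma follows standard lines \cite{GZ, LW, NT}. We include a proof because our weights may be unbounded and discontinuous.

\begin{lemma}\label{lem:limit}
Let $w$ be any probability density satisfying \eqref{decay}, and let $c \ge 0$. Then \eqref{mean-field} has a unique solution among probability densities with a finite logarithmic moment. It satisfies
\begin{equation}\label{bounds}
	\rho_c \le K \omega^{2c} w, \qquad \Big| \int \log|z-y| d\nu_c(y) - \log \omega(z) \Big| \le K \quad (z \in \C),
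\end{equation}
with $K$ uniform over all $w$ dominated by a fixed multiple of a given weight. As $\beta N \to 2c$, the empirical distribution $L_N$ converges weakly to $\nu_c$, almost surely.
\end{lemma}

\begin{proof}
Let $\mu_c$ be the probability measure proportional to $\omega^{2c} w\,dx$. Put
\[
	W(z,y) = \log\frac{\omega(z)\omega(y)}{|z-y|}, \qquad W\mu(z) = \int W(z,y) d\mu(y).
\]
Since $0 \le W(z,y) \le 2\log\omega(y) + \log(1 + |z-y|^{-1})$, H\"older's inequality and \eqref{decay} give $W\mu_c \le K$ on $\C$. With $H$ the relative entropy, the functional
\[
	F(\mu) = H(\mu | \mu_c) + c\int W\mu \, d\mu
\]
has compact sublevel sets and is finite at $\mu_c$. Let $\nu$ be any minimizer, and let $\nu' = e^{-2cW\nu}\mu_c / Z'$ be normalized. Jensen's inequality gives $Z' \ge e^{-2cK}$, so that $\nu' \le K\mu_c$. Compare $F(\nu)$ with $F((1-s)\nu + s\nu')$, use the convexity of $H$, and let $s \downarrow 0$. We obtain
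\[
	H(\nu|\mu_c) + 2c\int W\nu\, d\nu \le H(\nu'|\mu_c) + 2c \int W\nu\, d\nu',
\]
which means that $H(\nu|\nu') \le 0$. Hence $\nu = \nu'$, which gives \eqref{mean-field} and \eqref{bounds}.

Any two solutions $\rho, \rho'$ are bounded by a multiple of $\omega^{2c}w$, so the integrals in
\[
	\int_{\{w>0\}} (\rho - \rho')\log\frac{\rho}{\rho'}\,dx = 2c\iint \log|x-y| \,(\rho-\rho')(x)(\rho-\rho')(y)\,dxdy
\]
converge absolutely. The right side is at most zero, because a signed measure of total mass zero has nonnegative logarithmic energy. Thus $\rho = \rho'$. In particular, the minimizer of $F$ is unique.

Finally, \eqref{ensemble} is proportional to $\exp(-\beta\sum_{i<j}W(\lambda_i,\lambda_j))\mu_{c_N}^{\otimes N}$, where $c_N = \beta(N-1)/2$. By Jensen's inequality with respect to $\nu^{\otimes N}$, the total mass of this measure is at least $e^{-NF(\nu) - o(N)}$. Since $d\mu_{c_N}/d\mu_c \to 1$ in $L^q(\mu_c)$ for every $q<\infty$, H\"older's inequality shows that Sanov's upper bound holds for $\mu_{c_N}^{\otimes N}$ with rate function $H(\cdot|\mu_c)$. Replace $W$ by the bounded continuous function $\min(W,M)$, apply Varadhan's upper bound, and let $M \to \infty$. For every closed set $\mathcal F$ of probability measures, this gives
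\[
	\limsup_{N\to\infty} N^{-1}\log \mathbb P(L_N \in \mathcal F) \le F(\nu) - \inf_{\mathcal F} F.
\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

From now on, $w$ is a weight, and $c \ge 0$ and $n \ge 1$ are fixed. We drop the index $c$ and mark with a tilde the objects belonging to $\tilde c = c+n$. On the upper half-plane $\C_+$, define
\[
	U(z) = \int \log(z-y)d\nu(y), \quad G(z) = U'(z) = \int\frac{d\nu(y)}{z-y}, \quad u = e^{-cU}, \quad g = \frac{\tilde u}{u}.
\]
Values on $\R$ are boundary values from above. Asymptotic relations refer to $z \to i\infty$ along the imaginary axis unless stated otherwise. For instance, $G \sim z^{-1}$ and $g \sim z^{-n}$.

By \eqref{decay}, \eqref{bounds} and H\"older's inequality, $U$ is continuous on $\overline{\C_+}$. Moreover, $|u|\omega^{c}$ and $|g|\omega^{n}$ are bounded above and below there by positive constants. Since $\rho \in L^p$, the theorem of M.~Riesz shows that $G(\cdot + iy)$ converges in $L^p$ as $y \downarrow 0$. Hence $u$ is locally absolutely continuous on $\R$, and almost everywhere
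\begin{equation}\label{boundary}
	u' = -cGu, \qquad \im G = -\pi\rho, \qquad |u|^2\rho = w/Z, \qquad |g|^2\tilde\rho = \Delta\rho,
\end{equation}
where $\Delta = Z/\tilde Z > 0$. The last two identities restate \eqref{mean-field}. We also have
\begin{equation}\label{theta}
	g(x) = |g(x)|e^{-i\pi\theta(x)}, \qquad \theta(x) := \tilde c\,\tilde\nu((x,\infty)) - c\,\nu((x,\infty)).
\end{equation}
The function $\theta$ is continuous on $[-\infty,\infty]$. It equals $n$ to the left of $I$ and $0$ to the right of $I$.

\begin{lemma}\label{lem:reflection}
Let $f = f_0 + f_1G + f_2\tilde G$, where the $f_i$ are holomorphic in $\C_+$, and continuous and polynomially bounded on $\overline{\C_+}$. If $f$ is real almost everywhere on $\R$, then $f$ is a real polynomial.
\end{lemma}

\begin{proof}
The boundary values are attained in $L^1_{loc}$, so $f$ extends to an entire function by reflection and Morera's theorem. It satisfies $|f(z)| \le K\omega(z)^K/|\im z|$. On the circle $|z| = r$ we have $|z^2 - r^2| = 2r|\im z|$. The maximum principle for $(z^2-r^2)f(z)$ therefore bounds $f$ by a power of $r$ on $|z| \le r/2$, for large $r$.
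\end{proof}

\section{Associated polynomials and Pearson equations}\label{sec:shift}

The measure $\nu$ has an exponential moment, so $J$ is essentially self-adjoint, and so is every $J^{(j)}$. The spectral measure of $J^{(j)}$ is supported in $\bar I$, because the numerical range of $J^{(j)}$ is contained in that of $J$. Let $G^{(j)}$ be its Stieltjes transform, with the sign convention $G^{(0)} = G$. Then $1/G^{(j-1)} = z - a_j - b_j^2G^{(j)}$; see \cite{Si} for these facts. It follows that the products
\[
	q_{-1} = 1, \qquad q_j = G^{(0)}G^{(1)}\cdots G^{(j)} \sim z^{-j-1}
\]
satisfy
\begin{equation}\label{recurrence}
	q_{j-2} = (z-a_j)q_{j-1} - b_j^2q_j, \quad j \ge 1.
\end{equation}
Thus $q_j = r_jG - s_j$, where $r_j$ and $s_j$ are the polynomial solutions of \eqref{recurrence} with $r_{-1} = s_0 = 0$ and $r_0 = -s_{-1} = 1$. Note that $\deg r_j = j$. For polynomials $r$ and $s$,
\begin{equation}\label{Pade}
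	\deg r = j, \quad rG - s \sim z^{-j-1} \quad \Longrightarrow \quad r = r_j.
\end{equation}
Indeed, $rG - s$ must then equal $\int r(x)(z-x)^{-1}d\nu(x)$. Hence $\int x^i r\,d\nu = \delta_{ij}$ for $0 \le i \le j$, and these conditions determine $r$.

\begin{proposition}\label{prop:criterion}
The defect $d = d(c,n)$ is finite if and only if there is a real polynomial $A$ such that
\begin{equation}\label{criterion}
	\im g = -\pi A\rho \quad \text{almost everywhere on } I.
\end{equation}
In this case $\deg A = n-1+d$, and there are real polynomials $B, C, D$ with
\begin{equation}\label{ABCD}
	g = AG - B, \quad g\tilde G = CG - D, \quad \Delta/g = C - A\tilde G, \quad AD - BC = \Delta.
\end{equation}
\end{proposition}

\begin{proof}
Both sides of \eqref{criterion} vanish outside $I$, and \eqref{criterion} determines $A$.

\medskip\noindent{\bf Step 1.} Assume \eqref{criterion}. By \eqref{boundary}, the functions $B := AG - g$ and $C := A\tilde G + \Delta/g$ are real almost everywhere on $\R$. They are polynomials by Lemma~\ref{lem:reflection}. As $g$ is not a polynomial, $A \not\equiv 0$. The function $D := CG - g\tilde G$ satisfies $AD = BC + \Delta$, so it is real on $\R$ and is a polynomial too. This proves \eqref{ABCD}.

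Consequently $g\tilde q_j = A_jG - B_j$, where $B_j$ is a polynomial and
\[
	A_j = \tilde r_jC - \tilde s_jA = A\tilde q_j + \Delta\tilde r_j/g.
\]
For large $j$, the last expression shows that $\deg A_j = j+n$. Since $g\tilde q_j \sim z^{-j-n-1}$, we get $A_j = r_{j+n}$ from \eqref{Pade}. But the $A_j$ satisfy the recurrence of $\tilde J$. Therefore $\tilde a_j = a_{j+n}$ and $\tilde b_j = b_{j+n}$ for large $j$, and $d$ is finite.

\medskip\noindent{\bf Step 2.} Conversely, assume that $d < \infty$. Then $\tilde G^{(j)} = G^{(j+n)}$ for large $j$, so $v := q_{j+n}/\tilde q_j$ is the same function for all large $j$. Let now $\{A_j\}_{j\ge-1}$ and $\{B_j\}_{j \ge -1}$ be the solutions of the recurrence of $\tilde J$ which equal $r_{j+n}$ and $s_{j+n}$ for large $j$. They are real polynomials, and $v\tilde q_j = A_jG - B_j$ for all $j \ge -1$. In particular,
\[
	v = A_{-1}G - B_{-1}, \qquad v\tilde G = A_0G - B_0.
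\]
Each step of either recurrence multiplies the Wronskian of two solutions by a positive constant. Hence $\Delta' := A_{-1}B_0 - A_0B_{-1}$ is a positive constant. Taking the imaginary part of $(v\tilde G)\bar v$ on $\R$ gives $|v|^2\tilde\rho = \Delta'\rho$. By \eqref{boundary}, $|v/g|$ is thus equal to a constant $e^{\ell_0}$ almost everywhere on $I$.

We claim that $v = g$. Choose the argument of each factor $G^{(i)}$, $\tilde G^{(i)}$ of $v$ in $(-\pi,0)$, and put
\[
	\ell = \log v - (cU - \tilde c\,\tilde U).
\]
This is a holomorphic logarithm of $v/g$ in $\C_+$. It has bounded imaginary part and tends to zero at $i\infty$. Each factor of $v$ has argument $0$ to the right of $\bar I$ and $-\pi$ to the left of $\bar I$. By \eqref{theta}, $\ell$ is therefore real on $\R\setminus\bar I$. On the other hand, $\ell - \ell_0$ is purely imaginary almost everywhere on $I$. So $(\ell-\ell_0)^2$ is real almost everywhere on $\R$.

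Map $\C_+$ conformally onto the unit disk. There $\ell$ belongs to the Hardy space $H^2$, since its imaginary part is bounded. Thus $(\ell-\ell_0)^2$ belongs to $H^1$ and is the Poisson integral of its real boundary values, which makes it constant. Hence $\ell \equiv 0$, as claimed. Now \eqref{criterion} holds with $A = A_{-1}$.

\medskip\noindent{\bf Step 3.} It remains to find the degree of $A_{-1}$. If $d = 0$, then $A_{-1} = r_{n-1}$. Otherwise let $m = \lceil d/2\rceil$. Then $A_j = r_{j+n}$ for $j \ge m-1$, and
\[
	A_{m-2} = r_{m+n-2} + (a_{m+n} - \tilde a_m)r_{m+n-1} + (b_{m+n}^2 - \tilde b_m^2)r_{m+n}.
\]
By the definition of $d$, this polynomial has degree $m+n$ if $d = 2m$, and $m+n-1$ if $d = 2m-1$. In both cases $\deg A_{m-2} = n+d-m \ge \deg A_{m-1}$. Each of the remaining $m-1$ backward steps of the recurrence therefore raises the degree by exactly one. This gives $\deg A_{-1} = n+d-1$.
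\end{proof}

A finite defect forces $w$ to satisfy a first order differential equation.

\begin{lemma}\label{lem:Pearson}
Assume that $d = d(c,n) < \infty$, and put $\psi = -cB - \tilde cC$.

\medskip\noindent{\rm (i)} On each component of $I\setminus\{A = 0\}$, the weight is smooth and positive, and $w'/w = R := (\psi - A')/A$. In particular, the rational function $R$ depends only on $w$.

\medskip\noindent{\rm (ii)} The polynomial $A$ vanishes at the finite endpoints of $I$, and changes sign at $n-1$ or more points of $I$.

\medskip\noindent{\rm (iii)} If $d \le 2$, then $\deg\psi \le n$. If $d \ge 3$, then
\begin{equation}\label{resonance}
	\lim_{z\to\infty} zR(z) = -(2c+2n+d-1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{boundary} and \eqref{criterion},
\begin{equation}\label{Aw}
	\im(\tilde u\bar u) = |u|^2\im g = -\pi Aw/Z
\end{equation}
almost everywhere on $\R$. The left side is locally absolutely continuous. By \eqref{ABCD}, its derivative is
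\[
	-|u|^2\im\big(\tilde c\,g\tilde G + c\,g\bar G\big) = -|u|^2(\tilde cC + cB)\im G = -\pi\psi w/Z.
\]
Thus $(Aw)' = \psi w$ on all of $\R$. On any interval free of zeros of $A$, the function $y = Aw$ solves $y' = (\psi/A)y$. So it is smooth there, and either identically zero or nowhere zero. This gives (i) and the first part of (ii). Next, $AG - B \sim z^{-n}$ shows that $\int x^iA\,d\nu = 0$ for $0 \le i \le n-2$, which gives the sign changes.

For (iii), we use \eqref{ABCD} to write
\[
	\psi = -A(cG + \tilde c\,\tilde G) + cg - \tilde c\Delta/g.
\]
If $\deg A \le n+1$, the right side is $O(z^n)$. If $\deg A \ge n+2$, the first term dominates. Then $z\psi/A \to -(2c+n)$, while $zA'/A \to n-1+d$.
\end{proof}

To construct examples, we need a formula for the candidate $A$.

\begin{lemma}\label{lem:formula}
Let $I = (t_0,t_m)$ with $-\infty \le t_0 < \dots < t_m \le \infty$. Let $S \subset \R$ be a finite set such that $S\cap\bar I$ consists of the finite $t_j$. For a real polynomial $Q$ and real exponents $\alpha_t$, put
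\begin{equation}\label{what}
	\hat w(z) = e^{Q(z)}\prod_{t\in S}(z-t)^{\alpha_t}, \quad z \in \C_+.
\end{equation}
Assume that $w/\hat w$ is constant on each $(t_{j-1},t_j)$, and that $\theta(t_j) \in \Z$ for all $j$. Then the holomorphic function
\begin{equation}\label{formula}
	A(z) = -Z\,\frac{u(z)\tilde u(z)}{\hat w(z)}\int_{t_j}^z \hat w(y)E(y)dy, \qquad E := \frac{\tilde c}{\tilde Z\tilde u^2} - \frac{c}{Zu^2},
\end{equation}
does not depend on $j$. It extends continuously to $\R\setminus S$, and with value zero to the finite $t_j$. It satisfies \eqref{criterion}, and it is real on $I$ and on the components of $\R\setminus S$ adjacent to $I$.
\end{lemma}

\begin{proof}
Paths lie in $\overline{\C_+}$, and a path from an infinite $t_j$ starts along the real axis. The integrals converge because $E$ is polynomially bounded and $w$ has finite moments. On $\R$, let
\[
	\Phi = \frac{\bar u}{u} - \frac{\bar{\tilde u}}{\tilde u} = \frac{\bar u}{u}\big(1 - e^{2\pi i\theta}\big).
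\]
This function vanishes at every $t_j$, in the sense of a limit if $t_j$ is infinite. By \eqref{boundary}, $(\bar u/u)' = -2\pi i\,cw/(Zu^2)$, and so $\Phi' = 2\pi i\,wE$. It follows that $\hat wE$ has integral zero over each $(t_{j-1},t_j)$, which proves the independence of $j$. On $(t_{j-1},t_j)$ we get
\[
	A = -\frac{Zu\tilde u\,\Phi}{2\pi i\,w} = -\frac{Z|u|^2\im g}{\pi w} = -\frac{\im g}{\pi\rho}.
\]
At a finite $t_j$ the exponent exceeds $-1$, since $w$ is integrable. So \eqref{formula} gives $A(z) = O(|z-t_j|)$ as $z \to t_j$.

On a component adjacent to $I$, take the common endpoint as the base point. There $\hat w$, $u$ and $\tilde u$ have constant arguments, and those of $u$ and $\tilde u$ differ by a multiple of $\pi$. Hence $A$ is real.
\end{proof}

\section{Classical weights with Fisher--Hartwig singularities}\label{sec:FH}

We prove Theorem~\ref{thm:FH} in four steps. An affine change of variable does not affect the defect.

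\medskip\noindent{\bf Step 1. Necessity.} Assume that $d = d(c,n) \le 2$. By Lemma~\ref{lem:Pearson}(ii), there are points $t_1 < \dots < t_{n-1}$ in $I$ such that
\[
	A = \phi\,\Pi, \qquad \Pi(x) = \prod_{i=1}^{n-1}(x-t_i), \qquad \deg\phi = d,
\]
and $\phi$ vanishes at the finite endpoints of $I$. Thus $d \ge d_I$.

By Lemma~\ref{lem:Pearson}(iii), $R(x) = O(|x|^{1-d})$ as $x \to \pm\infty$. If $d = 2$ and $I$ were unbounded, then $w$ would be bounded below by a power of $|x|$ at infinity, contrary to \eqref{decay}. If $d = 1$ and $I = \R$, then $R(x) = const + O(1/x)$, and the same contradiction arises at one of the two ends. Hence $d = d_I$.

The zeros of $A$ are therefore simple, and they form the set $S$ of finite points among $t_0, \dots, t_n$, where $I = (t_0,t_n)$. Expansion in partial fractions gives
\begin{equation}\label{R}
	R(x) = Q'(x) + \sum_{t\in S}\frac{\alpha_t}{x-t},
\end{equation}
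with a real polynomial $Q$ of degree at most $2 - d_I$. The integrability of $w$ forces $\alpha_t > -1$. Condition \eqref{decay} forces $Q \to -\infty$ at each infinite end of $I$. Integrating $w'/w = R$ on each $I_j$, we obtain \eqref{FH}.

By \eqref{Aw} and continuity, $\im g$ vanishes at $t_1, \dots, t_{n-1}$ and nowhere else in $I$. So $\theta(t_j) \in \Z$ for all $j$, and $\theta$ takes no integer value on any $I_j$. Consequently $\theta(t_{j-1}) - \theta(t_j) \le 1$. These $n$ differences add up to $n$, so they all equal one. This is \eqref{balance}.

\medskip\noindent{\bf Step 2. Sufficiency.} Assume \eqref{FH} and \eqref{balance}, with $w_0$ in standard form. Then Lemma~\ref{lem:formula} applies, with $S$ the set of finite $t_j$ and with $Q(z) = 0$, $-z$ or $-z^2/2$. The function $A$ in \eqref{formula} is continuous on $\overline{\C_+}$ and real on $\R$.

We check that $A$ is polynomially bounded. This is clear if $Q = 0$. In the other two cases, take $t_n = +\infty$ as the base point and move the path to a horizontal ray:
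\[
	A(z) = Zu(z)\tilde u(z)\int_0^\infty\frac{\hat w(z+s)}{\hat w(z)}E(z+s)\,ds.
\]
We have $|e^{Q(z+s) - Q(z)}| \le e^{Q(s)}$ for all $z$ in the Laguerre case, and for $\re z \ge 0$ in the Gaussian case. The other factors grow polynomially, and their singularities in $s$ are integrable, uniformly in $z$, because $\alpha_t > -1$. This gives a polynomial bound for large $|z|$. In the Gaussian case with $\re z \le 0$, use the base point $-\infty$ instead.

By Lemma~\ref{lem:reflection}, $A$ is a real polynomial, so $d < \infty$ by Proposition~\ref{prop:criterion}. If $d \ge 3$, the limit \eqref{resonance} would be at most $-2n-2$. However, $R$ has the form \eqref{R}, so $zR(z)$ is either unbounded or tends to $\sum_t\alpha_t > -n-1$. Hence $d \le 2$, and part (i) is proved.

\medskip\noindent{\bf Step 3. Existence of $h$.} Part (ii) is trivial for $n = 1$, so let $n \ge 2$. Put $w_* = w_0\prod_i|x-t_i|^{\alpha_i}$. For $y$ in the simplex $\Sigma = \{y \in \R^n : y_j \ge 0, \sum_j y_j = 1\}$, let
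\[
	w_y = \sum_{j=1}^n y_j\,\frac{\mathbf 1_{I_j}w_*}{\int_{I_j}w_*\,dx}.
\]
Lemma~\ref{lem:limit} applies to $w_y$, uniformly in $y \in \Sigma$. Let $n\Psi_j(y)$ be the left side of \eqref{balance} for $w_y$.

The map $\Psi$ is continuous. Indeed, let $y^{(m)} \to y$. The corresponding solutions of \eqref{mean-field} have the form $f_m\omega^{2c}w_*$ with $0 \le f_m \le K$. Along any subsequence on which $f_m$ converges weak-$*$ in $L^\infty(I)$, the logarithmic potentials converge pointwise. By \eqref{bounds} and dominated convergence, the limit solves \eqref{mean-field} for $w_y$. Uniqueness then gives convergence of the masses of the $I_j$ along the whole sequence. The same argument applies to $\tilde c$.

Now $\Psi$ maps $\Sigma$ into the hyperplane $\sum_j y_j = 1$, and $\Psi_j(y) = 0$ whenever $y_j = 0$. On the boundary of $\Sigma$, the linear homotopy between $\Psi$ and the identity therefore avoids the point $(1/n, \dots, 1/n)$. By the homotopy invariance of the Brouwer degree, $\Psi$ takes this value at an interior point of $\Sigma$. That point provides the required $h$.

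\medskip\noindent{\bf Step 4. Uniqueness of $h$.} Let $w$ satisfy \eqref{FH} and \eqref{balance}. By Step 2, the polynomial $A$ vanishes on $S$, and its degree is $n-1+d_I = \#S$. Thus $A = \eta A_0$ with a real $\eta \ne 0$. Here $A_0 = \phi_0\Pi$, and $\phi_0$ is a fixed polynomial of degree $d_I$ which is positive on $I$ and vanishes at its finite endpoints. Since $G - B/A = g/A = O(z^{-n-\deg A})$, we can write
\[
	\frac{B(z)}{A(z)} = \sum_{t\in S}\frac{\gamma_t}{z-t}, \qquad \text{where} \quad \int f\,d\nu = \sum_{t\in S}\gamma_tf(t)
\]
for all polynomials $f$ of degree at most $n+\deg A-2$. In particular $\sum_t\gamma_t = 1$. Moreover $\gamma_t > 0$. To see this, take $f = \phi_0\Pi^2/(x-t)^2$ if $t \in I$, and $f = \pm\phi_0\Pi^2/(x-t)$ if $t$ is an endpoint.

At $t \in S$ we have $B(t) = \gamma_tA'(t)$, $\psi(t) = (\alpha_t+1)A'(t)$ and $\Delta = -B(t)C(t)$. Since $-\tilde cC = \psi + cB$, it follows that
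\begin{equation}\label{gamma}
	A_0'(t)^2\,\gamma_t(\alpha_t+1+c\gamma_t) = \tilde c\Delta/\eta^2, \quad t \in S.
\end{equation}
The left side is strictly increasing in $\gamma_t > 0$. Hence \eqref{gamma} and $\sum_t\gamma_t = 1$ determine all $\gamma_t$ and the number $\Delta/\eta^2$, independently of $h$. The polynomials $B/\eta$ and $\psi/\eta = A_0' + A_0R$ are then independent of $h$ as well.

From $g' = (cG - \tilde c\,\tilde G)g$ and \eqref{ABCD}, we get the Riccati equation
\begin{equation}\label{Riccati}
	Ag' = cg^2 + (2cB+\psi)g + \tilde c\Delta.
\end{equation}
After division by $\eta^2$, this is an equation for $g/\eta$ whose coefficients do not depend on $h$. Take two admissible choices of $h$, labelled $1$ and $2$. The bounded function $\delta = g_1/\eta_1 - g_2/\eta_2 = A_0(G_1 - G_2)$ then satisfies
\[
	\delta' = \Big(cG_1 + cG_2 + \frac{A_0'}{A_0} + R\Big)\delta, \qquad \text{so} \quad \delta = const\cdot\frac{A_0\hat w}{u_1u_2}.
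\]
The last fraction is unbounded on the imaginary axis, because all $\alpha_t+1 > 0$. Thus $\delta = 0$ and $G_1 = G_2$. By \eqref{mean-field}, the two weights coincide. This completes the proof of Theorem~\ref{thm:FH}. \qed

\begin{proof}[Proof of Theorem~{\rm\ref{thm:main}}]
A weight of the form \eqref{FH} is classical if $n = 1$. It is also classical if it is continuous and positive on $I$, since then all $\alpha_i = 0$ and $h$ is constant. So in both parts of the theorem, the defects under consideration are at least three. If one of them is finite, then Lemma~\ref{lem:Pearson} shows that $w'/w$ agrees with a rational function $R$ and that $\kappa := -\lim_{z\to\infty}zR(z)$ is finite. This number depends only on $w$. By \eqref{resonance}, each of the finite defects satisfies
\begin{equation}\label{line}
	3 \le d(c,n) = \kappa + 1 - 2(c+n).
\end{equation}
As $d(c,n)$ is an integer and $c \ge 0$, only finitely many pairs $(c,n)$ are possible. For $n = 1$, each value $d \in \{3, \dots, k\}$ determines $c$. For fixed $c$, each such value determines $n$, and only values of one parity occur. These give the bounds $k-2$ and $\lfloor(k-1)/2\rfloor$.
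\end{proof}

The proof also shows that if $w = e^{-V}$ on $\R$ with a polynomial $V$ of degree at least four, then $d(c,n) = \infty$ for every pair $(c,n)$. We end this section with some explicit members of the family in Theorem~\ref{thm:FH}.

\begin{example}
Let $I$ be bounded and $c = 0$. Then \eqref{Riccati} is linear. With $Y(z) = \prod_{t\in S}(z-t)^{\alpha_t+1}$, its solution satisfying $g \sim z^{-n}$ is
\[
	g(z) = \Big(n + \sum_{t\in S}(\alpha_t+1)\Big)\,Y(z)\int_z^\infty\prod_{t\in S}(y-t)^{-\alpha_t-2}dy.
\]
This one integral gives both the weight, including its jumps, and the limiting density at $\beta N \to 2n$:
\[
	w = const\cdot\frac{\im g}{A_0}, \qquad \rho_n = \frac{1}{n\pi}\im\frac{g'}{g}.
\]
\end{example}

\begin{example}
Some singular weights satisfy \eqref{balance} for every $c$. For $w = const\cdot|x|^\alpha e^{-x^2/2}$ with $\alpha>-1$, symmetry gives $d(c,2) = 0$ for all $c \ge 0$.

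Next, let $T_n$ be the Chebyshev polynomial, and let $w^{Ja}$ be a Jacobi weight on $(-1,1)$ with limiting densities $\rho_c^{Ja}$. The sieved weight $w = n^{-1}|T_n'|\,w^{Ja}\circ T_n$ (see \cite{GVA}) has the form \eqref{FH}, where $t_1, \dots, t_{n-1}$ are the zeros of $T_n'$. Since $\sum_{y : T_n(y) = s}\log|x-y| = \log|T_n(x)-s| + const$, the density $n^{-1}|T_n'|\,\rho^{Ja}_{c/n}\circ T_n$ solves \eqref{mean-field}. It gives mass $1/n$ to each $I_j$, so $d(c,n) = 2$ for all $c \ge 0$. Thus the step $1$ in Theorem~\ref{thm:main}(i) cannot be replaced by any $n \ge 2$.
\end{example}

\section{Jacobi weights with an exterior charge}\label{sec:sharp}

We now prove Theorem~\ref{thm:sharp}. The weight \eqref{exterior} is continuous and positive on $(0,1)$. It is not classical, because the exponent $\alpha_\tau = -a-b-\kappa$ is less than $-2$. It also satisfies $zR(z) \to -\kappa$. By \eqref{line}, a finite defect must therefore be an integer $\ge 3$ equal to $\kappa+1-2\tilde c$. It remains to show that $d(c,n)$ is finite whenever
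\[
	m := \kappa - 2\tilde c \in \{2, 3, \dots\}.
\]

Apply Lemma~\ref{lem:formula} with $t_0 = 0$, $t_1 = 1$, $S = \{0,1,\tau\}$ and $Q = 0$. Its hypothesis holds because $\theta(0) = n$ and $\theta(1) = 0$. The function $A$ in \eqref{formula} satisfies \eqref{criterion}, is continuous on $\overline{\C_+}\setminus\{\tau\}$, and is real on $(-\infty,\tau)$. As $z \to \tau$, the integral in \eqref{formula} is $O(|z-\tau|^{\alpha_\tau+1})$. So $A(z) = O(|z-\tau|)$, and $A$ is continuous at $\tau$ too.

We turn to the behavior at infinity. The functions $z^cu$, $z^{\tilde c}\tilde u$ and $z^\kappa\hat w$ extend holomorphically, without zeros, to $\Omega = \{|z| > \tau\}\cup\{\infty\}$. Consequently
\[
	\hat wE = z^{-m}f_1, \qquad u\tilde u/\hat w = z^{m+n}f_2,
\]
with $f_1, f_2$ holomorphic in $\Omega$. Since $m$ is an integer and $m \ge 2$, every primitive of $z^{-m}f_1$ is holomorphic in $\Omega$. Hence, on $\Omega\cap\C_+$, the function $A$ is given by a Laurent series with finitely many positive powers. The series is real on $(-\infty,-\tau)$, so its coefficients are real. Therefore $A$ is real on $(\tau,\infty)$ as well.

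We have shown that $A$ is continuous and polynomially bounded on $\overline{\C_+}$ and real on $\R$. It is a real polynomial by Lemma~\ref{lem:reflection}, and $d(c,n) < \infty$ by Proposition~\ref{prop:criterion}.

Finally, let $k \ge 3$. For $\kappa = k+1$, we obtain $d(c,1) = k-2c$ at the $k-2$ points $c = 0, \frac12, \dots, \frac{k-3}{2}$. For $\kappa = 2c+k+1$, we obtain $d(c,n) = k+2-2n$ for $1 \le n \le \lfloor(k-1)/2\rfloor$. Both bounds in Theorem~\ref{thm:main} are attained. \qed

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{ABG} R.~Allez, J.-P.~Bouchaud and A.~Guionnet, Invariant beta ensembles and the Gauss--Wigner crossover, \emph{Phys. Rev. Lett.} 109 (2012), 094102.

\bibitem{ABMV} R.~Allez, J.-P.~Bouchaud, S.~N.~Majumdar and P.~Vivo, Invariant $\beta$-Wishart ensembles, crossover densities and asymptotic corrections to the Mar\v{c}enko--Pastur law, \emph{J. Phys. A} 46 (2013), 015001.

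\bibitem{DS} T.~K.~Duy and T.~Shirai, The mean spectral measures of random Jacobi matrices related to Gaussian beta ensembles, \emph{Electron. Commun. Probab.} 20 (2015), no.~68.

\bibitem{DM} C.~Dworaczek Guera and R.~Memin, CLT for real $\beta$-ensembles at high temperature, arXiv:2301.05516.

\bibitem{FM} P.~J.~Forrester and G.~Mazzuca, The classical $\beta$-ensembles with $\beta$ proportional to $1/N$: from loop equations to Dyson's disordered chain, arXiv:2102.09201.

\bibitem{GZ} D.~Garc\'ia-Zelada, A large deviation principle for empirical measures on Polish spaces: application to singular Gibbs measures, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55 (2019), 1377--1401.

\bibitem{GVA} J.~S.~Geronimo and W.~Van Assche, Orthogonal polynomials on several intervals via a polynomial mapping, \emph{Trans. Amer. Math. Soc.} 308 (1988), 559--581.

\bibitem{LW} W.~Liu and L.~Wu, Large deviations for empirical measures of mean-field Gibbs measures, \emph{Stochastic Process. Appl.} 130 (2020), 503--520.

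\bibitem{Ma} A.~P.~Magnus, Painlev\'e-type differential equations for the recurrence coefficients of semi-classical orthogonal polynomials, \emph{J. Comput. Appl. Math.} 57 (1995), 215--237.

\bibitem{NT} F.~Nakano and K.~D.~Trinh, Poisson statistics for beta ensembles on the real line at high temperature, arXiv:1910.00766.

\bibitem{NTT1} F.~Nakano, H.~D.~Trinh and K.~D.~Trinh, Classical beta ensembles and related eigenvalues processes at high temperature and the Markov--Krein transform, arXiv:2412.01015.

\bibitem{NTT2} F.~Nakano, H.~D.~Trinh and K.~D.~Trinh, The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes, arXiv:2601.13674.

\bibitem{Pe} F.~Peherstorfer, Finite perturbations of orthogonal polynomials, \emph{J. Comput. Appl. Math.} 44 (1992), 275--302.

\bibitem{Si} B.~Simon, \emph{Szeg\H{o}'s Theorem and Its Descendants}, Princeton University Press, 2011.

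\bibitem{TTL} H.~D.~Trinh and K.~D.~Trinh, Beta Laguerre ensembles in global regime, arXiv:1907.12267.

\bibitem{TT} H.~D.~Trinh and K.~D.~Trinh, Beta Jacobi ensembles and associated Jacobi polynomials, arXiv:2005.01100.

\bibitem{Zh} A.~Zhedanov, Rational spectral transformations and orthogonal polynomials, \emph{J. Comput. Appl. Math.} 85 (1997), 67--86.

\end{thebibliography}
\end{footnotesize}

\end{document}
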